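# Nested Common Knowledge in a Logic of Gossips: Collapse and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an epistemic gossip protocol, agents decide whom to call by evaluating formulas about knowledge. Apt and Wojtczak proved that the semantics and truth of such formulas, and partial correctness and termination of the protocols, are decidable when the common knowledge operator is not nested. We remove this restriction and determine the complexity. We use their model, in which there are $n\ge3$ agents, a call is unnoticed by outsiders, and its participants see only the union of their secrets.

We show that every call sequence is bisimilar to one with at most $n^2(n-1)/4$ calls. Common knowledge of two agents is equivalent to 7-fold iterated knowledge, and no shorter iteration works for all formulas. For larger groups 11 iterations suffice. When the set of agents is part of the input, semantics, truth, partial correctness, termination and two forms of fair termination are PSPACE-complete. For each fixed modal depth $k\ge1$, semantics is $\mathrm P_\parallel^{\Sigma^p_k}$-complete and the other problems are $\Pi^p_{k+1}$-complete.

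## 1 Introduction

Common knowledge amounts to an infinite conjunction of statements of iterated knowledge, and in general no finite part of this conjunction can replace it [10]. We study it in the setting of gossiping, where agents spread their secrets through pairwise calls. Protocols in which calls are guarded by epistemic formulas were introduced in [7]. The logic that we use comes from [1].

For formulas and guards without nested modalities, Apt and Wojtczak [3, 5] showed that semantics, truth, partial correctness, termination and fair termination are decidable. With Kopczyński [2] they showed that semantics is then $\mathrm P^{\mathrm{NP}}_\parallel$-complete, and that truth, partial correctness and termination are in $\mathrm{coNP}^{\mathrm{NP}}$.

Our starting point is their paper [4], which proves decidability of semantics, truth, partial correctness and termination for non-nested common knowledge. It also shows that common knowledge of $a$ and $b$ equals $K_aK_bK_aK_b$ for negation-free formulas, provided $a$ and $b$ have not called each other. It asks whether the decidability results survive nesting, and whether common knowledge always equals some finite iterated knowledge. The latter question reappears as Problem 3 of [6], where Problems 2 and 4 ask for the complexity of the nested logics.

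Later van Ditmarsch, van der Hoek and Kuijer [9] proved, using bisimulations of bounded depth, that model checking and validity are decidable for nested individual knowledge under many types of calls. They also gave complete proof systems. So decidability of these two problems for nested $K_a$ is known. A related limitation was found by van Ditmarsch and Gattinger [8]: it never happens that everyone knows that everyone knows that everyone knows all secrets.

We prove three results for the model of [4].

1. Deleting the calls that repeat an earlier call with the same outcome preserves all formulas, whatever their depth, and leaves at most $n^2(n-1)/4$ calls (Lemma 3, Theorem 5).
2. For all formulas and call sequences, common knowledge of $a$ and $b$ equals $K_aK_bK_aK_bK_aK_bK_a$, and seven is optimal. For larger groups eleven operators suffice (Corollary 12, Theorem 13).
3. With the agents as part of the input, all the above decision problems are PSPACE-complete for arbitrary nesting. At each fixed positive depth they are complete for specific levels of the polynomial hierarchy (Theorems 15, 16 and 18).

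This answers both questions of [4], and settles Problem 3 and the complexity parts of Problems 2 and 4 of [6]. It also lowers the bound of [6] on the length of computations of a terminating protocol from $n^4$ to $O(n^3)$, which is the optimal order.

The first result builds on the removal of redundant calls and the stuttering theorems of [3, 4]. The second develops the idea of [4] of rerouting secrets without changing what one agent sees.

## 2 Syntax

Let $\mathsf A$ be an ordered set of $n\ge3$ **agents**. Agent $b$ owns the **secret** $B$. The language $\mathcal L^{ck}$ is given by

$$\phi::=F_aB\mid\neg\phi\mid\phi\wedge\phi\mid C_G\phi,$$

where $a,b\in\mathsf A$ and $\emptyset\ne G\subseteq\mathsf A$. We write $K_a$ for $C_{\{a\}}$ and $C_{ab}$ for $C_{\{a,b\}}$. For a word $t=a_1\dots a_m$ of agents, $K_t$ stands for $K_{a_1}\cdots K_{a_m}$. The **depth** of a formula is the maximal nesting of its modalities.

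Outside formulas we identify a secret with its owner. So we read $F_aB$ as "$a$ holds $b$".

## 3 Semantics

A **call** is an unordered pair $ab$ of distinct agents, each being the **partner** of the other. Finite call sequences are denoted by $\sigma,\tau,\rho,\pi$, and the empty one by $\epsilon$. Initially each agent $a$ holds $\{a\}$. After a call both participants hold the union of their two sets. We call this union the **label** of that occurrence of the call. An agent who holds $\mathsf A$ is an **expert**.

The **record** of $\sigma$ is the word of its **entries** (call, label). The **view** $\sigma_a$ is the subword of the entries whose call involves $a$. We put

$$\sigma\sim_a\tau\quad\text{iff}\quad\sigma_a=\tau_a.$$

By the Equivalence Theorem of [3], recalled in [4], equality of views coincides with the inductively defined indistinguishability relation of [1]. The views in those papers list the sets of all agents, but carry the same information as ours.

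Let $\sim_G$ be the transitive closure of $\bigcup_{a\in G}\sim_a$. Then $\sigma\models F_aB$ iff $a$ holds $b$ after $\sigma$, and

$$\sigma\models C_G\phi\quad\text{iff}\quad\tau\models\phi\text{ for all }\tau\sim_G\sigma.$$

The connectives are classical. A formula is **true** if it holds after every call sequence.

For $t=a_1\dots a_m$ we write $\sigma\sim_t\tau$ if there is a chain $\sigma\sim_{a_1}\sigma_1\sim_{a_2}\cdots\sim_{a_m}\tau$. This is the relation that interprets $K_t$. If $s$ is a scattered subword of $t$, then $\sim_s\ \subseteq\ \sim_t$ by reflexivity.

The label of a call is determined by the labels of the preceding calls of its two participants, and it contains them. This gives the following facts.

**Note 1.**

1. The labels in a view increase weakly, and each contains both participants. An agent who has made a call holds the last label of his view.
2. A reordering that keeps the order of each agent's calls changes no label and no view.
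3. Inserting or deleting a call at a point where both participants hold the same set changes no other label.
4. For $T\subseteq\mathsf A$, deleting all calls whose label is not contained in $T$ changes no other label.

## 4 A coarser equivalence relation

An occurrence of a call is a **repeat** if its entry occurs earlier in the record. The **core** of $\sigma$, written $\mathrm{core}(\sigma)$, is obtained by deleting all repeats. For a word $w$, let $\mathrm{red}(w)$ keep only the first occurrence of each letter. Define

$$\sigma\approx\tau\quad\text{iff}\quad\mathrm{red}(\sigma_a)=\mathrm{red}(\tau_a)\text{ for every agent }a.$$

**Example 2.** The last call of $ab.ac.bc.ab$ gives nobody a new secret. It is not a repeat, since the first call $ab$ has a smaller label. It also cannot be dropped, because $K_aF_bC$ holds after it but not before. Every later call $ab$ with label $\{a,b,c\}$ is a repeat, whatever happens in between.

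**Lemma 3.**

1. The core of $\sigma$ is repeat-free, and $\mathrm{core}(\sigma)_a=\mathrm{red}(\sigma_a)$ for all $a$. In particular, $\sigma\approx\mathrm{core}(\sigma)$.
2. A repeat-free sequence has at most $n^2(n-1)/4$ calls.

*Proof.* (1) Consider a repeat $(xy,T)$. Both $x$ and $y$ hold $T$ after the earlier occurrence of this entry and after the present one. So they both hold $T$ just before the present one, and by Note 1(3) its deletion changes no other label. Hence the record of the core is obtained by applying $\mathrm{red}$ to the record of $\sigma$.

(2) Distinct labels in one view have distinct sizes. A label of size $s$ occurs in at most $s-1$ distinct entries of this view. So each view has at most $n(n-1)/2$ entries, and each call is counted in two views. □

The main step is to put repeats back into a sequence at prescribed places of one view. This may require reordering the other calls.

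**Lemma 4 (Lifting).** If $\mathrm{red}(\sigma_a)=\mathrm{red}(\tau_a)$, then there is $\tau'$ with $\tau'\sim_a\sigma$ and $\tau'\approx\tau$.

*Proof.* By Lemma 3 we may assume that $\tau$ is repeat-free, so $\tau_a=\mathrm{red}(\sigma_a)$. Let $T_1\subsetneq\dots\subsetneq T_m$ be the labels in $\sigma_a$. Define the *level* of a call of $\tau$ as the least $j$ such that its label is contained in $T_j$, and as $m+1$ if there is no such $j$.

Levels increase weakly along the calls of each agent. Sort $\tau$ by level, keeping the order within each level. By Note 1(2) all labels and views are unchanged.

Now go from left to right through the entries of $\sigma_a$ that are not first occurrences. Let $(ax,T_j)$ be such an entry. Its first occurrence lies earlier in $\sigma_a$, so the entry immediately before it also has label $T_j$. Insert the call $ax$ immediately after the call that corresponds to this preceding entry.

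At this point $a$ holds $T_j$. Agent $x$ holds at least $T_j$, because $(ax,T_j)$ has already occurred. He holds at most $T_j$, because all calls so far have level at most $j$. So the inserted call is a repeat with label $T_j$, and no other label changes.

The resulting sequence $\tau'$ satisfies $\tau'_a=\sigma_a$, and its core is the sorted $\tau$. Hence $\tau'\approx\tau$. □

**Theorem 5 (Core).** The relation $\approx$ is a bisimulation. Consequently $\sigma$ and $\mathrm{core}(\sigma)$ satisfy the same formulas of $\mathcal L^{ck}$.

*Proof.* Let $\sigma\approx\rho$. Applying $\mathrm{red}$ keeps the largest label of a view, so $\sigma$ and $\rho$ satisfy the same atoms. If $\rho\sim_a\tau$, then

$$\mathrm{red}(\sigma_a)=\mathrm{red}(\rho_a)=\mathrm{red}(\tau_a),$$

and Lemma 4 gives $\tau'$ with $\sigma\sim_a\tau'\approx\tau$. Since $\approx$ is symmetric, it is a bisimulation.

Invariance of formulas follows by structural induction. For $C_G$ one transfers a chain of $\sim_a$-steps one step at a time. □

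**Corollary 6.** We have $\sigma\models C_G\phi$ iff $\tau\models\phi$ for all repeat-free $\tau$ with $\tau\sim_G\mathrm{core}(\sigma)$.

*Proof.* Necessity follows from Theorem 5. For sufficiency, let $\rho\sim_G\sigma$. By Lemma 3(1) taking cores preserves each $\sim_a$, so $\mathrm{core}(\rho)\sim_G\mathrm{core}(\sigma)$. Hence $\mathrm{core}(\rho)\models\phi$, and $\rho\models\phi$ by Theorem 5. □

## 5 Semantic matters

### 5.1 General considerations

We need an economical way of producing a given view. Let

$$v=(ax_1,T_1)\dots(ax_m,T_m)$$

be a view of $a$, and put $T_0=\{a\}$. The **realization** $R(v)$ consists of $m$ **stages**. In stage $j$ the agents of $T_j\setminus T_{j-1}$ other than $x_j$ call $x_j$, one after another, and then the call $ax_j$ takes place.

**Lemma 7.**

1. Suppose stage $j$ is run after a sequence that leaves $a$ with $T_{j-1}$ and has all labels contained in $T_{j-1}$. Then its call $ax_j$ has label $T_j$, and all labels are contained in $T_j$. Hence $R(v)_a=v$.
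2. An agent $y\notin\{a,x_1,\dots,x_m\}$ has exactly one call in $R(v)$ if $y\in T_m$, and none otherwise.
3. Two agents other than $a$ call each other at most once in $R(v)$. Such a call is the first call of one of them.
4. If $m\le1$, then after $R(v)$ nobody holds $a$ except $a$ and his partner, if he has one.
5. If $a$ does not hold $y$ after $\sigma$, then $\sigma\sim_{ay}\epsilon$.

*Proof.* Under the assumption of (1), the agents outside $T_{j-1}$ have made no calls. Therefore $x_j$ collects $T_j\setminus T_{j-1}$ and nothing outside $T_j$, which proves (1).

Each call not involving $a$ is the first call of an agent who enters $T_j$ in that stage, and after the stage both participants belong to $T_j$. This gives (2) and (3). In (4) the only call of $a$, if any, is the last call. For (5), note that $\sigma\sim_aR(\sigma_a)\sim_y\epsilon$ by (1) and (2). □

It was observed in [4] that $\sim_G$ relates all call sequences when $|G|\ge3$. We show that a fixed chain suffices.

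**Theorem 8.** If $a,b,c$ are distinct, then $\sigma\sim_{abcabcbacba}\tau$ for all $\sigma$ and $\tau$.

*Proof.* It is enough to prove $\sigma\sim_{abcabc}\epsilon$. We can then append the reversed chain for $\tau$ and merge the two adjacent $c$-steps.

Let $\sigma_1=R(\sigma_a)$ and $\sigma_2=R((\sigma_1)_b)$, so that $\sigma\sim_{ab}\sigma_2$. By Lemma 7(3) one of two cases applies.

*Case 1: $bc$ is absent from $\sigma_1$, or it occurs once and is the first call of $c$.* If it is absent, $c$ has at most one call in $\sigma_2$ by Lemma 7(2). Otherwise this call adds only $c$ to the set of $b$, so the corresponding stage of $\sigma_2$ consists of $bc$ alone, and $c$ has no other call in $\sigma_2$.

Put $\sigma_3=R((\sigma_2)_c)$. By Lemma 7(4), one of $a,b$ does not hold $c$ after $\sigma_3$. By Lemma 7(5), $\sigma\sim_{abcac}\epsilon$ or $\sigma\sim_{abcbc}\epsilon$.

*Case 2: $bc$ occurs once in $\sigma_1$ and is the first call of $b$.* Then the calls of $c$ in $\sigma_2$ are exactly those of the first stage. Let $\sigma_3$ be this stage, so $\sigma_2\sim_c\sigma_3$. Its only call involving $b$ is the final call $bc$, so $a$ does not hold $b$ after $\sigma_3$. Hence $\sigma\sim_{abcab}\epsilon$.

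Each of the three words obtained is a subword of $abcabc$. □

### 5.2 The case of two agents

Fix distinct agents $a$ and $b$. We shall describe the classes of $\sim_{\{a,b\}}$ explicitly.

**Lemma 9.** Suppose that the first call $ab$ of $\sigma$ has a label $S=\{a,b,z\}$ of size three. Then exactly one of the views $\sigma_a,\sigma_b$ begins with a label of size two.

*Proof.* Delete the calls whose labels are not contained in $S$. By Note 1 this does not affect the first entries of the two views. What remains before the first $ab$ is a nonempty sequence of calls $az$ and $bz$. If it begins with $az$, then the first label of $a$ is $\{a,z\}$ and that of $b$ is $S$. The other case is symmetric. □

The agent singled out by this lemma is the **opener**. The **signature** of $\sigma$ is the list $S_1,\dots,S_k$ of the labels of its calls $ab$, together with the opener if $k\ge1$ and $|S_1|=3$. By Lemma 9, each of $\sigma_a$ and $\sigma_b$ determines the signature.

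**Lemma 10.** For each signature there is a view $h$ of $b$ with the following property. Every $\sigma$ with this signature satisfies $\sigma\sim_{aba}\tau$ for some $\tau$ with $\tau_b=h$.

*Proof.* Suppose first that $k=0$, which is the case treated in [4]. Let $h$ be empty. In $\sigma_1=R(\sigma_a)$ agent $b$ has at most one call, and it is not with $a$. So $a$ does not hold $b$ after $\sigma_2=R((\sigma_1)_b)$. Thus $\tau=R((\sigma_2)_a)$ contains no call of $b$, as required.

Now let $k\ge1$. For $S\supseteq\{a,b\}$ and $y\in S\setminus\{a,b\}$, let $g_S(y)$ be the sequence in which each agent of $S\setminus\{a,b,y\}$ calls $y$. If $|S|\ge3$, let $y_S$ be the first agent of $S\setminus\{a,b\}$. Put

$$h(S)=\begin{cases}(ab,S)&\text{if }|S|=2,\\ (by_S,S)(ab,S)&\text{if }|S|\ge3.\end{cases}$$

The required view is $h=h_1\,h(S_2)\cdots h(S_k)$. Here $h_1=h(S_1)$, except that $h_1=(bz,\{b,z\})(ab,S_1)$ when $S_1=\{a,b,z\}$ and $b$ is the opener.

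Write $S=S_1$ and $\sigma_a=u\,(ab,S)\,v$, where $u$ contains no call $ab$. By an *opening* we mean a sequence that ends with its only call $ab$, gives this call the label $S$, and has all labels contained in $S$.

*Step 1: the calls after the first $ab$.* Form a sequence $\omega$ by replacing the entries of $v$ as follows.

- An entry whose partner is not $b$ is replaced by its stage in $R(\sigma_a)$. This stage does not involve $b$, since $b\in S$.
- An entry $(ab,S_i)$ is replaced by $g_{S_i}(y).by.ab$ with $y=y_{S_i}$, or just by $ab$ if $|S_i|=2$.

Run $\omega$ after any opening $\pi$. We claim that after each block, $a$ holds the label of the corresponding entry and all labels so far are contained in it. For blocks of the first kind this is Lemma 7(1). In a block of the second kind with $|S_i|\ge3$, agent $y$ collects $S_i\setminus\{a,b\}$ and nothing outside $S_i$. As $b$ already holds $a$ and $b$, both $by$ and $ab$ get the label $S_i$. The case $|S_i|=2$ is immediate. Consequently

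$$(\pi.\omega)_a=\pi_a\,v,\qquad(\pi.\omega)_b=\pi_b\,h(S_2)\cdots h(S_k).$$

It therefore suffices to find openings $\pi_1,\pi_2,\pi_3$ with

$$(\pi_1)_a=u\,(ab,S),\qquad\pi_1\sim_b\pi_2\sim_a\pi_3,\qquad(\pi_3)_b=h_1.$$

Indeed, then $\sigma\sim_a\pi_1.\omega\sim_b\pi_2.\omega\sim_a\pi_3.\omega$, and we can take $\tau=\pi_3.\omega$.

*Step 2: openings for $|S|\le3$.* If $|S|=2$, then $u$ is empty and we take $ab$ for all three openings. If $S=\{a,b,z\}$, then

$$u=(az,\{a,z\})^i\,(az,S)^j,$$

where $i\ge1$ iff $a$ is the opener. Take $(az)^i.bz.(az)^j.ab$ for all three.

*Step 3: openings for $|S|\ge4$.* Write $g$ for $g_S$ and $y$ for $y_S$. Call a view $u'$ of $a$ *good* if it is nonempty and its labels are contained in $S\setminus\{b\}$. For a good $u'$ consider the opening

$$\pi_3=R(u').g(y).by.ab.$$

Agent $b$ has no call in $R(u')$. The last partner of $a$ in $R(u')$ holds $a$, and he either is $y$ or calls $y$ in $g(y)$. So $(\pi_3)_b=h_1$ and $(\pi_3)_a=u'(ab,S)$.

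It remains to find $\pi_1\sim_b\pi_2$ with $(\pi_1)_a=u(ab,S)$ and $(\pi_2)_a=u'(ab,S)$ for some good $u'$. There are three cases.

*(i) $u$ is good.* Take $u'=u$ and $\pi_1=\pi_2=\pi_3$.

*(ii) $u$ is empty.* Choose $z\in S\setminus\{a,b,y\}$ and put

$$\pi_1=g(y).by.ab,\qquad\pi_2=g(y).by.az.ab.$$

The view of $b$ is $(by,S\setminus\{a\})(ab,S)$ in both. Agent $z$ does not hold $b$ when he calls $a$, so $u'$ is good.

*(iii) Some label of $u$ contains $b$.* By Lemma 7(2), the view of $b$ in $R(u)$ is a single entry $(bx,U)$, where $x\in S\setminus\{a,b\}$ and $U\subseteq S$. Choose $z\in S\setminus\{a,b,x\}$, and let $\rho$ be the realization of this one-entry view of $b$. Put

$$\pi_1=R(u).g(z).bz.ab,\qquad
\pi_2=\begin{cases}\rho.g(z).bz.ab&\text{if }a\in U,\\ \rho.az.g(z).bz.ab&\text{if }a\notin U.\end{cases}$$

In each of these sequences some agent of $S\setminus\{a,b\}$ holds $a$ before $g(z)$ starts. So the view of $b$ is always $(bx,U)(bz,S)(ab,S)$.

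In $\pi_2$ agent $a$ has exactly one call before $ab$. If $a\in U$, it precedes the first call of $b$. If $a\notin U$, it is the call $az$, made when only $b$ and $x$ hold $b$. Either way its label omits $b$, so $u'$ is good. □

**Theorem 11.** The following are equivalent:

1. $\sigma\sim_{\{a,b\}}\tau$;
2. $\sigma$ and $\tau$ have the same signature;
3. $\sigma\sim_{abababa}\tau$.

*Proof.* Both $\sim_a$ and $\sim_b$ preserve the signature, so (1) implies (2). Assuming (2), Lemma 10 gives $\sigma\sim_{aba}\sigma'\sim_b\tau'\sim_{aba}\tau$, which is (3). Clearly (3) implies (1). □

Thus $a$ and $b$ commonly know exactly the formulas that hold after all sequences with the current signature. Theorems 8 and 11 also yield the following.

**Corollary 12 (Collapse).** For all $\phi\in\mathcal L^{ck}$, all distinct $a,b,c$ and all $G\supseteq\{a,b,c\}$, the formulas

$$C_{ab}\phi\leftrightarrow K_{abababa}\phi\qquad\text{and}\qquad C_G\phi\leftrightarrow K_{abcabcbacba}\phi$$

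are true.

In particular, common knowledge can be eliminated from any formula with only a linear increase in size. The first equivalence cannot be shortened.

**Theorem 13.** For every $n\ge3$ and every $t\in\{a,b\}^*$ of length at most six, there is a formula $\phi$ of depth one such that $K_t\phi\to C_{ab}\phi$ is not true.

*Proof.* After merging equal adjacent letters, $t$ is a subword of $ababab$ or of $bababa$. By symmetry it suffices to treat $t=ababab$. Fix a third agent $z$ and let $S=\{a,b,z\}$.

Consider the sequences without the call $ab$, which form one class of $\sim_{\{a,b\}}$. Deleting from such a sequence the calls whose labels are not contained in $S$ leaves a word over $az$ and $bz$. Count its maximal blocks of equal calls, capping the count at three. The *rank* is this count, taken with a minus sign if the word begins with $bz$.

By Note 1(4), the labels contained in $S$ that occur in the two views are as follows.

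| rank | $3$ | $2$ | $1$ | $0$ | $-1$ | $-2$ | $-3$ |
|---|---|---|---|---|---|---|---|
| view of $a$ | $\{a,z\},S$ | $\{a,z\}$ | $\{a,z\}$ | none | none | $S$ | $S$ |
| view of $b$ | $S$ | $S$ | none | none | $\{b,z\}$ | $\{b,z\}$ | $\{b,z\},S$ |

Each $\sim_a$-step or $\sim_b$-step changes the rank by at most one, and a $\sim_a$-step cannot leave rank $3$. The sequence $\sigma=az.bz.az$ has rank $3$. So every $\tau$ with $\sigma\sim_{ababab}\tau$ has rank at least $-2$. Let

$$\theta=K_bF_aB\wedge\bigwedge_{x\notin S}\neg F_bX.$$

Suppose that $\tau$ has rank at least $-2$ and satisfies the second conjunct. Then all calls of $b$ in $\tau$ are with $z$ and have the same label. Hence $\tau\sim_b(bz)^i$ or $\tau\sim_b az.(bz)^i$ for some $i\ge0$. Agent $a$ does not hold $b$ after either sequence, so $\theta$ fails after $\tau$. This shows that $\sigma\models K_{ababab}\neg\theta$.

On the other hand, every sequence that is $\sim_b$-equivalent to $bz.az.bz$ has rank $-3$, and so satisfies $F_aB$. Thus $bz.az.bz\models\theta$. This sequence has the same signature as $\sigma$, so $\sigma\not\models C_{ab}\neg\theta$. □

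## 6 Complexity issues

In this section the list of agents is part of the input. We use the standard facts that evaluating quantified Boolean formulas is PSPACE-complete, and that it is $\Sigma_k^p$-complete for $k$ alternating blocks starting with $\exists$, and $\Pi_k^p$-complete for $k$ such blocks starting with $\forall$ [11]. The class $\mathrm P_\parallel^{\Sigma_k^p}$ consists of the problems solvable in polynomial time with non-adaptive queries to a $\Sigma_k^p$ oracle.

### 6.1 Complexity of semantics

All our lower bounds use one encoding. Let $k\ge1$ and

$$\Phi=Q_1V_1\cdots Q_kV_k\,\psi,$$

where $V_1,\dots,V_k$ are disjoint blocks of variables, $\psi$ is propositional, and a further block $V_0$ contains the free variables. Write $V_{\le i}=V_0\cup\dots\cup V_i$. We identify an assignment with the set of variables that it makes true.

Take one agent for each variable, and three more agents $a,b,z$. Further agents may be present and play no role. Let $\mathrm{val}_p(\sigma)$ be the set of variables that agent $p$ holds after $\sigma$. Put $p_i=a$ for even $i$ and $p_i=b$ for odd $i$.

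Let $\phi_k$ be $\psi$ with each variable $x$ replaced by $F_{p_k}X$. For $i<k$ define

$$\gamma_i=\bigwedge_{x\in V_{\le i}}(F_{p_i}X\leftrightarrow F_{p_{i+1}}X)\ \wedge\bigwedge_{x\in V_{\le k}\setminus V_{\le i+1}}\neg F_{p_{i+1}}X,$$

$$\phi_i=\begin{cases}K_{p_i}(\gamma_i\to\phi_{i+1})&\text{if }Q_{i+1}=\forall,\\ \neg K_{p_i}\neg(\gamma_i\wedge\phi_{i+1})&\text{if }Q_{i+1}=\exists.\end{cases}$$

The formula $\phi_0$ has depth $k$ and size polynomial in that of $\Phi$.

**Lemma 14.** If $\mathrm{val}_a(\sigma)\subseteq V_0$, then $\sigma\models\phi_0$ iff $\Phi$ holds under $\mathrm{val}_a(\sigma)$.

*Proof.* We show by downward induction on $i$ that if $W=\mathrm{val}_{p_i}(\sigma)\subseteq V_{\le i}$, then $\sigma\models\phi_i$ iff $Q_{i+1}V_{i+1}\cdots Q_kV_k\,\psi$ holds under $W$. The case $i=k$ is clear.

For $i<k$, let $\tau$ range over the sequences with $\tau\sim_{p_i}\sigma$ and $\tau\models\gamma_i$. It suffices to check that $\mathrm{val}_{p_{i+1}}(\tau)$ ranges over exactly the sets $W\cup Y$ with $Y\subseteq V_{i+1}$.

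The formula $\gamma_i$ excludes all other sets. Conversely, given $Y$, extend $R(\sigma_{p_i})$ by a call between $p_{i+1}$ and each agent of $W\cup Y$. This leaves the view of $p_i$ unchanged. By Lemma 7(1), no label of $R(\sigma_{p_i})$ contains a variable outside $W$. So $p_{i+1}$ ends up holding exactly the variables of $W\cup Y$, and $\gamma_i$ holds. □

**Theorem 15 (Complexity of Semantics).** Given $\sigma$ and $\phi\in\mathcal L^{ck}$, deciding whether $\sigma\models\phi$ is PSPACE-complete. For formulas of depth at most a fixed $k\ge1$ it is $\mathrm P_\parallel^{\Sigma_k^p}$-complete.

*Proof.* Each $\sim_G$ is decidable in polynomial time. We compare views if $|G|=1$ and signatures if $|G|=2$, and all sequences are related if $|G|\ge3$.

Evaluate $\phi$ recursively using Corollary 6. For each open modality we store one repeat-free sequence, which has polynomial length by Lemma 3. So polynomial space suffices.

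For bounded depth we use induction, starting from the fact that formulas of depth zero are evaluated in polynomial time. If $\chi$ has depth at most $k-1$, then Corollary 6 puts the evaluation of $C_G\chi$ in $\mathrm{coNP}^{\Sigma^p_{k-1}}=\Pi_k^p$. A formula of depth at most $k$ is a Boolean combination of atoms and such formulas, and these can be queried in parallel.

For the lower bounds take $V_0=\emptyset$. By Lemma 14, $\epsilon\models\phi_0$ iff $\Phi$ holds, which gives PSPACE-hardness.

For fixed $k$ we use the standard counting argument for parallel queries (see [12]). Suppose that a polynomial-time machine asks $m$ non-adaptive queries to a $\Sigma_k^p$ oracle. Consider the following $\Sigma_k^p$ statements.

- $\alpha_i$: at least $i$ of the queries are positive.
- $\beta_i$: there are $i$ positive queries such that the machine accepts when exactly these are answered positively.

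The machine accepts iff $\bigvee_{i=0}^m(\beta_i\wedge\neg\alpha_{i+1})$ holds. Express each statement by a quantified Boolean formula with $k$ blocks and its own variables, and replace it by the corresponding $\phi_0$. The result has depth $k$, and it holds after $\epsilon$ iff the machine accepts. □

### 6.2 Complexity of truth

**Theorem 16 (Complexity of Truth).** Deciding whether a formula of $\mathcal L^{ck}$ is true is PSPACE-complete. For formulas of depth at most a fixed $k\ge1$ it is $\Pi^p_{k+1}$-complete.

*Proof.* By Theorem 5, a formula is true iff it holds after all repeat-free sequences. Lemma 3 and Theorem 15 then give both upper bounds.

For the lower bounds, every subset of $V_0$ equals $\mathrm{val}_a(\sigma)$ for some $\sigma$. So by Lemma 14 the formula

$$\Big(\bigwedge_{x\in V_{\le k}\setminus V_0}\neg F_aX\Big)\to\phi_0$$

is true iff $\forall V_0\,\Phi$ holds. The latter problem is PSPACE-hard. It is $\Pi^p_{k+1}$-hard for $k$ alternating blocks with $Q_1=\exists$. □

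### 6.3 Complexity of partial correctness and termination

We recall the notions from [1, 5, 6]. A **protocol** gives each agent $a$ finitely many **rules** $\psi\to ax$, where the **guard** $\psi$ is now any formula of $\mathcal L^{ck}$. A rule is **enabled** after $\sigma$ if $\sigma\models\psi$, and an agent is enabled if one of his rules is.

A **computation** starts from $\epsilon$ and keeps selecting an enabled rule and appending its call, for as long as this is possible. The finite call sequences arising on the way are **generated** by the protocol.

A protocol is **partially correct** if all agents are experts at the end of each finite computation. It **terminates** if it has no infinite computation. An infinite computation is **rule-fair** if each rule that is enabled infinitely often is selected infinitely often, and **agent-fair** if the same holds for agents. **Rule-fair** or **agent-fair termination** means that there is no infinite computation of the respective kind.

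Call a rule **idle** after $\sigma$ if its call, appended to $\sigma$, is a repeat. The next lemma follows the pattern of the termination criterion of [4], with cores in place of the epistemic pair-views used there.

**Lemma 17.** Let $N$ be the set of repeat-free sequences generated by a protocol.

1. Partial correctness fails iff after some $\sigma\in N$ no rule is enabled and some agent is not an expert.
2. Termination fails iff after some $\sigma\in N$ some enabled rule is idle.
3. Agent-fair termination fails iff after some $\sigma\in N$ some agent is enabled and each enabled agent has an enabled idle rule.
4. Rule-fair termination fails iff after some $\sigma\in N$ some rule is enabled and all enabled rules are idle.

*Proof.* By Theorem 5 the same rules are enabled after $\sigma$ and after $\mathrm{core}(\sigma)$. The same rules are also idle, because the two sequences leave the agents with the same sets and have the same set of entries.

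Selecting an idle rule leaves the core unchanged, and selecting any other rule extends the core by its call. By induction, the core of a generated sequence is therefore generated. This proves (1).

Along an infinite computation the core can grow only finitely often, by Lemma 3. So it eventually equals a fixed $\sigma\in N$. From then on the enabled rules are those enabled after $\sigma$, and every selected rule is idle after $\sigma$. This proves necessity in (2)–(4).

For sufficiency, generate $\sigma$ and then cycle forever through the rules that are enabled and idle after $\sigma$. The core never changes, so this is an infinite computation. In (3) and (4) it has the required fairness. □

**Theorem 18 (Complexity of Verification).** For protocols with guards in $\mathcal L^{ck}$, each of partial correctness, termination, agent-fair termination and rule-fair termination is PSPACE-complete. For guards of depth at most a fixed $k\ge1$, each is $\Pi^p_{k+1}$-complete.

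*Proof.* To show that one of these properties fails, guess a repeat-free sequence. Check that it is generated and that it meets the relevant condition of Lemma 17. This takes polynomially many evaluations of guards, so Theorem 15 gives the upper bounds.

For the lower bounds use the encoding of $\Phi$. Only agent $a$ has rules, namely

$$\neg F_aZ\wedge\neg F_aX\to ax\quad(x\in V_0),\qquad\neg F_aZ\to az,\qquad F_aZ\wedge\neg\phi_0\to az.$$

In each computation $a$ first calls the agents of some $W\subseteq V_0$ and then calls $z$. Every $W$ is possible. By Lemma 14 the computation now stops if $\Phi$ holds under $W$. Otherwise the last rule is selected forever. It is then the only enabled rule, so the computation is fair in both senses. Thus each form of termination is equivalent to $\forall V_0\,\Phi$.

Next, replace $\neg\phi_0$ by $\phi_0$ in the last rule. The new protocol has a finite computation iff $\Phi$ fails under some $W$. Since $b$ never becomes an expert, this protocol is partially correct iff $\forall V_0\,\Phi$ holds. □

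All lower bounds of this section use only the modalities $K_a$ and $K_b$. Moreover, the guards above are Boolean combinations of formulas $F_aX$ and $K_a\chi$, so their owner can evaluate them from his own view.

**Corollary 19.** Every computation of a terminating protocol with guards in $\mathcal L^{ck}$ has at most $n^2(n-1)/4$ calls.

*Proof.* The first repeat in a computation would witness the condition of Lemma 17(2). So there is none, and Lemma 3 applies. □

Appendix A shows that the cubic order is attained.

**Remark 20.** In [6] the calls $ab$ and $ba$ are distinct, and the participants see which one was made. Our proofs apply to that convention as well. Entries then record the direction, and the bounds in Lemma 3(2) and Corollary 19 double. In the constructions, a call copied from a view keeps its direction, and every other call receives a fixed one. Signatures record the directions of the calls between $a$ and $b$, while ranks ignore directions.

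## 7 Conclusions

The gossip model of [4] is infinite, but up to bisimilarity it consists of finitely many call sequences of at most cubic length. Common knowledge in it reduces to an iteration of knowledge whose length depends on neither the formula nor the number of agents. These two facts give the exact complexity of the logic, and of verifying its protocols, with arbitrary nesting.

Some questions remain. We have not shown that eleven is the least number of iterations for groups of three or more agents, and the optimum may depend on the size of the group. We give no axiomatization, although Corollary 12 reduces that task to the language without common knowledge. Finally, our proofs use the fact that both participants leave a call with the same set of secrets. It would be interesting to know whether a finite bisimulation quotient also exists when secrets flow in one direction only.

## References

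[1] K. R. Apt, D. Grossi, W. van der Hoek. Epistemic protocols for distributed gossiping. *TARK 2015*, EPTCS 215, 51–66, 2016.

[2] K. R. Apt, E. Kopczyński, D. Wojtczak. On the computational complexity of gossip protocols. *IJCAI 2017*.

[3] K. R. Apt, D. Wojtczak. On decidability of a logic of gossips. *JELIA 2016*, LNCS 10021, 18–33.

[4] K. R. Apt, D. Wojtczak. Common knowledge in a logic of gossips. *TARK 2017*, EPTCS 251, 10–27.

[5] K. R. Apt, D. Wojtczak. Verification of distributed epistemic gossip protocols. *Journal of Artificial Intelligence Research* 62, 101–132, 2018.

[6] K. R. Apt, D. Wojtczak. Open problems in a logic of gossips. *TARK 2019*, arXiv:1907.09097.

[7] M. Attamah, H. van Ditmarsch, D. Grossi, W. van der Hoek. Knowledge and gossip. *ECAI 2014*, 21–26.

[8] H. van Ditmarsch, M. Gattinger. You can only be lucky once: optimal gossip for epistemic goals. *Mathematical Structures in Computer Science* 34, 661–688, 2024.

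[9] H. van Ditmarsch, W. van der Hoek, L. B. Kuijer. The logic of gossiping. *Artificial Intelligence* 286, 103306, 2020.

[10] R. Fagin, J. Y. Halpern, Y. Moses, M. Y. Vardi. *Reasoning about Knowledge*. MIT Press, 1995.

[11] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1–22, 1976.

[12] K. W. Wagner. Bounded query classes. *SIAM Journal on Computing* 19, 833–846, 1990.

## Appendix A. Example: a protocol with long computations

Take the protocol from the appendix of [4] on the complete graph with agents $1,\dots,n$. Agent $i$ has the rules

$$F_iX\wedge\neg C_{ij}F_jX\to ij$$

for all $j\ne i$ and all secrets $X$. It is shown there that this protocol terminates.

Such a rule is enabled whenever $i$ holds $x$, $x\ne j$, and $x$ belongs to no label of an earlier call $ij$. To see this, cut the current sequence after its last call $ij$, or take $\epsilon$ if there is none. The signature for $i$ and $j$ is unchanged, and $j$ does not hold $x$ after the shorter sequence. So $C_{ij}F_jX$ fails by Theorem 11.

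Now run rounds $s=2,\dots,n$. In round $s$ each pair $i<j\le s$ makes one call. The first call is between $1$ and $s$, the other calls of agent $1$ come next, and the remaining calls follow. All calls of round $s$ have the label $\{1,\dots,s\}$.

Each call is enabled for its smaller participant $i$: take $x=i$ if $j=s$, and $x=s$ otherwise. The protocol therefore generates a sequence of

$$\sum_{s=2}^n\binom s2=\binom{n+1}3$$

calls. So the bound of Corollary 19 is optimal up to a factor of $3/2$.
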